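# A Blind Bookie Forces Calibration: A Dutch Book Theorem for Updating Sets of Probabilities over Independent Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose uncertainty is a set $\mathcal P$ of distributions on a finite space observes $X$ and announces an updated set of distributions for $Y$. A client makes minimax decisions using only the announcement. Grünwald and Halpern stated that a bookie who chooses both the distribution and the loss function forces the agent to condition on a partition. We study a *blind* bookie, who knows the update rule but can neither see nor bet on the observation or the announcement. For a single trial the statement is false. We prove that it becomes true, in a precise sense, when the loss may depend on any number of independent trials, which the client also treats as independent. An update rule then cannot be exploited if and only if it is calibrated, and the narrowest such rules condition on a partition.

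We also determine the rate. A rule that cannot be exploited with $N$ trials has calibration error $O(1/N)$, and this order is optimal. For rules that announce single distributions, the Euclidean calibration error is at most $13/N$, whatever the numbers of observations and outcomes. For general rules the constant depends on the collection of announced sets, and we show that it must.

## 1 Introduction

Suppose that a forecaster represents her uncertainty about two random variables $X$ and $Y$ by a set $\mathcal P$ of distributions. She observes $X=x$ and publishes a set $\Pi(x)$ of distributions for $Y$. Others then act on the forecast, with loss functions that she does not know. What must be true of $\Pi$ if they are not to be led into losing bets?

The classical Dutch book arguments answer questions of this kind by giving the bookie a good deal of power. He may make bets that depend on the observation (Teller 1973; Walley 1991) or on the updated beliefs (van Fraassen 1984). But a contract on the weather is typically written before the forecast is made, and it refers to the weather alone.

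Grünwald and Halpern (2007) (GH from now on) work with losses that depend only on $Y$ and the action. They find that conditioning is then not always minimax optimal, and neither is *$\mathcal C$-conditioning*, which conditions on the cell of a partition $\mathcal C$ that contains $x$. They justify $\mathcal C$-conditioning in another way, by extending *calibration* (Dawid 1982) to sets and showing that the narrowest calibrated rules have this form.

This raises the question of whether calibration has a game-theoretic justification of its own. At the end of their Section 5, GH outline a three-player game. A bookie chooses a distribution and a loss function, one agent updates, and a second agent makes the minimax decision. They announce that in equilibrium the update must be $\mathcal C$-conditioning. The journal version (Grünwald and Halpern 2011) develops calibration further, but we know of no published proof of this claim.

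We settle the question for a *blind* bookie, who commits to the loss function without seeing the observation or the forecast. With one trial the claim is false (Example 3.1). Now let the loss depend on the outcomes of $N$ independent trials. The same rule is applied in each trial, and the decision maker, whom we call the *client*, treats the trials as independent. Call the rule *$N$-safe* if a client who is free to decline cannot be made to lose in expectation. For finite spaces we prove the following.

- A rule is $N$-safe for all $N$ if and only if it is calibrated. Against any other rule, a bookie who risks one unit can win any prescribed amount with probability tending to 1 (Theorem 4.1). The narrowest equilibrium rules are therefore instances of $\mathcal C$-conditioning.
- For rules that announce single distributions, one take-it-or-leave-it bet on sufficiently many trials exposes any failure of calibration (Theorem 4.3).
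- An $N$-safe rule has calibration error $O(1/N)$, with a constant that depends only on the sets it can announce. The constant is absolute for rules that announce single distributions. For arbitrary rules, it is absolute if we measure calibration one gamble at a time (Theorem 5.1).
- The order $1/N$ cannot be improved, and no bound on the full calibration error tends to 0 uniformly over all set-valued rules (Theorem 5.2).

To our knowledge, the equivalence and the rate are new even when $\mathcal P$ is a singleton. In that case it is known that good performance in every *single* decision requires less than conditioning on a partition. Geanakoplos (1989) and Dorst et al. (2021) show this for updating, and Kleinberg et al. (2023) show that low regret for all clients does not require calibration. Dorst (2023) constructs sequences of individually valuable updates that predictably mislead in the aggregate. Our results show that repetition exposes *every* uncalibrated rule, and say how many trials are needed. Calibration has also been tied to decisions through swap regret (Foster and Vohra 1997; Hu and Wu 2024) and through the accuracy of predicted losses (Zhao et al. 2021; for sets, Fröhlich and Williamson 2024). In that work the standard of comparison depends on the forecast. Here the standard is simply not to lose money.

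The difficulty is that a blind bookie must pay the client to reveal the forecasts through her choice of action, and she will misreport them if that helps her. For sets this is a real obstacle: in a single trial there is no continuous, real-valued, strictly proper scoring rule (Seidenfeld, Schervish, and Kadane 2012). We draw on three known ideas. Linking many decisions weakens incentive constraints (Armstrong 1999; Jackson and Sonnenschein 2007). A calibration test on independent trials can be compatible with honest reporting (Hartline, Hu, and Wu 2025). And evidence against a set of distributions accumulates in products of nonnegative bets (see Grünwald, de Heide, and Koolen 2024). Our main construction is a sum of such products. Their geometric mean keeps the client honest, while one of them grows exponentially if the rule is miscalibrated.

The paper proceeds as follows. Section 2 gives the definitions and Section 3 the game. Section 4 characterizes the safe rules, and Section 5 treats a fixed number of trials. Section 6 discusses the assumptions. Proofs are in the appendix.

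## 2 Notation and Definitions

**Preliminaries:** The variables $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$. We fix a nonempty set $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$, which need not be convex. We assume that each $x$ has positive probability under some $\Pr\in\mathcal P$.

We regard distributions and functions on $\mathcal Y$ as vectors. Thus $q\cdot f$ is the expectation of $f$ under $q$, $\mathbf 1_y$ is the indicator of $y$, and $|\cdot|$ is the Euclidean norm. For a closed set $Q\subseteq\Delta(\mathcal Y)$, the *upper expectation* of $f$ is $\overline Q(f)=\max_{q\in Q}q\cdot f$. We write $[t]_+=\max(t,0)$.

**Update Rules:** Since $\mathcal P$ is fixed, an *update rule* is a function $\Pi$ that assigns to each $x$ a nonempty closed convex set $\Pi(x)\subseteq\Delta(\mathcal Y)$. This loses nothing for our purposes, because minimax decisions about $Y$ depend only on the closed convex hull of the announced marginals on $\mathcal Y$.

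Let $\mathcal Q=\{\Pi(x):x\in\mathcal X\}$ be the *range* of $\Pi$. The rule is *precise* if every set in $\mathcal Q$ is a singleton. It is *narrower* than $\Pi'$ if $\Pi(x)\subseteq\Pi'(x)$ for all $x$.

For a partition $\mathcal C$ of $\mathcal X$, let $\mathcal C(x)$ be the cell containing $x$. The *$\mathcal C$-conditioning* rule $\Pi_{\mathcal C}$ maps $x$ to the closed convex hull of
$$\{\Pr(Y=\cdot\mid X\in\mathcal C(x)):\ \Pr\in\mathcal P,\ \Pr(X\in\mathcal C(x))>0\}.$$

**Calibration:** Given $\Pr\in\mathcal P$ and a set $Q\in\mathcal Q$ that is announced with positive probability, let
$$p_Q=\Pr(Y=\cdot\mid\Pi(X)=Q).$$
Following GH, $\Pi$ is *calibrated* if $p_Q\in Q$ for all such $\Pr$ and $Q$. It is *sharply calibrated* if, in addition, no other calibrated rule is narrower.

The *calibration error* of $\Pi$ is
$$\operatorname{err}(\Pi)=\sup_{\Pr\in\mathcal P}E_{\Pr}\big[\operatorname{dist}(p_{\Pi(X)},\Pi(X))\big],$$
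where the distance is Euclidean. It is zero exactly when $\Pi$ is calibrated. For one distribution and a precise rule, this is the usual expected calibration error, with no binning or smoothing.

We can also examine one gamble $f:\mathcal Y\to[0,1]$ at a time. Let $B=\overline{\Pi(X)}(f)$ be its announced upper expectation, and put
$$\operatorname{err}_f(\Pi)=\sup_{\Pr\in\mathcal P}E_{\Pr}\Big[\big[E_{\Pr}[f(Y)\mid B]-B\big]_+\Big].$$

**Loss Functions:** A *loss function on $N$ trials* is a map $L:\mathcal Y^N\times\mathcal A\to\mathbb R$, where $\mathcal A$ is a finite set of actions. It is an *offer* if some action, called *declining*, always has loss 0. An offer with just one other action is a *single bet*.

A *response* to $L$ assigns to each $(Q_1,\dots,Q_N)\in\mathcal Q^N$ a randomized action $\alpha\in\Delta(\mathcal A)$ that minimizes
$$\max_{q_1\in Q_1,\dots,q_N\in Q_N}\ E_{q_1\otimes\cdots\otimes q_N}\Big[\sum_a\alpha(a)L(Y_1,\dots,Y_N,a)\Big].$$
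Different responses differ only in how they break ties.

## 3 A Game Against a Blind Bookie

We begin with the single-trial game that GH outline. They leave open which loss functions are available to the bookie. The following example applies to every finite collection of them.

**Example 3.1:** Let $Y$ be a fair bit, and let $X$ be obtained by flipping $Y$ with probability $\theta$. Let $\mathcal P$ consist of the distributions with $0\le\theta\le1/4$. Consider the precise rule $\Pi$ that, on observing $x$, gives probability $3/4$ to $Y=x$. It conditions the least favorable distribution, in the manner of Huber and Strassen (1973). It is not calibrated, as $\theta=0$ shows.

Fix any loss function on one trial, and let $u_x(y)$ be the loss of the action that the client chooses when $X=x$. She weakly prefers $u_0$ to $u_1$ when $X=0$, and the reverse when $X=1$. Adding these two inequalities gives
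$$u_0(0)+u_1(1)\le u_0(1)+u_1(0).$$
So her expected loss is largest at $\theta=1/4$, where her decisions are Bayes optimal. Hence $\Pi$ attains the minimax value over all decision rules, for every loss function. It forms an equilibrium with the bookie's choice of $\theta=1/4$ and an available loss function of largest minimax value.

There is also a collection for which no calibrated rule is an equilibrium strategy. A constant rule is strictly suboptimal for $0/1$ loss. A nonconstant calibrated rule must include the point mass on $Y=1$ in $\Pi(1)$. When $X=1$ the client then declines a bet with loss $-9$ if $Y=0$ and $1$ if $Y=1$, which is strictly suboptimal at $\theta=1/4$. Add constants to these two loss functions so that both have minimax value 0, and let the bookie choose between them. Then $\Pi$ holds him to 0, and every calibrated rule gives him more. ∎

We now allow the loss to depend on several trials. The *blind game* is played as follows.

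1. The agent chooses an update rule $\Pi$.
2. The bookie, knowing $\Pi$, chooses $\Pr\in\mathcal P$, a number $N$, and an offer $L$ on $N$ trials.
3. The pairs $(X_1,Y_1),\dots,(X_N,Y_N)$ are drawn independently from $\Pr$. The agent tells the client the sets $Q_i=\Pi(X_i)$.
4. The client, who knows only these sets and $L$, chooses an action $a$ according to a response to $L$.
5. The agent and the client jointly lose $L(Y_1,\dots,Y_N,a)$, and the bookie gains this amount.

The bookie does not move again after step 2. The payment depends on the announcements only through the client's own choice.

**Definition 3.2:** A rule $\Pi$ is *$N$-safe* if every offer on $N$ trials has a response whose expected loss is at most 0 under every $\Pr\in\mathcal P$. It is *safe* if it is $N$-safe for all $N$. ∎

This definition breaks ties in the agent's favor, which makes the necessary conditions below stronger.

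The bookie can secure 0 by offering nothing but the option to decline. The agent can secure 0 by always announcing $\Delta(\mathcal Y)$. So the game has value 0, and the safe rules are the agent's equilibrium strategies.

## 4 Characterizing Safe Update Rules

A bookie who sees the announcement needs only one trial to exploit an uncalibrated rule. He waits for a set $Q$ with $p_Q\notin Q$ and offers a bet that separates the two. Our first theorem says that a blind bookie can exploit exactly the same rules. Tie-breaking plays no role in either direction.

**Theorem 4.1:** *Fix $\mathcal X$, $\mathcal Y$, $\mathcal P$, and $\Pi$.*

*(a) If $\Pi$ is calibrated, then every response to every offer has expected loss at most 0 under every $\Pr\in\mathcal P$.*

*(b) If $\Pi$ is not calibrated, then there is a $\Pr\in\mathcal P$ with the following property. For every $\lambda>0$ there are a constant $\lambda'$ and offers $L_N$ on $N$ trials, with values in $[-1,\lambda']$, such that, whichever responses are used, the probability of losing at least $\lambda$ tends to 1 as $N\to\infty$.*

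*In particular, $\Pi$ is safe if and only if it is calibrated.*

Together with GH's argument about sharp calibration, this gives a correct form of their claim.

**Corollary 4.2:** *Among the agent's equilibrium strategies in the blind game, there are rules than which no other is narrower. These are exactly the sharply calibrated rules, and each is $\mathcal C$-conditioning for some partition $\mathcal C$.*

Theorem 4.1 also gives a converse to Good's (1967) principle that free information does not hurt. Suppose that, for every loss function on any number of trials, some response has worst-case expected loss no greater than that of any action chosen without the forecasts. Applying this to offers shows that $\Pi$ is safe, and hence calibrated. If $\mathcal P$ is a singleton, the precise rules with this property are thus exactly the $\mathcal C$-conditioning rules.

The offers in Theorem 4.1(b) have many actions. Against precise rules, the bookie can manage with one action besides declining.

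**Theorem 4.3:** *If $\Pi$ is precise and not calibrated, then there are $\Pr\in\mathcal P$, a number $N$, and a single bet on $N$ trials for which every response has positive expected loss.*

This is a Dutch book argument, in expectation, for conditioning on a partition. It uses one bet, which mentions neither the evidence nor the agent's beliefs.

## 5 Calibration and the Number of Trials

How badly calibrated can a rule be if the bookie has only $N$ trials? Detecting a bias of size $\varepsilon$ in a coin takes about $1/\varepsilon^2$ tosses, so one might expect errors of order $1/\sqrt N$ to survive. One might also expect the bookie to be unable to separate forecasts that are very close together. The next theorem shows that he does better on both counts.

**Theorem 5.1:** *Suppose that $\Pi$ is $N$-safe.*

*(a) We have $\operatorname{err}(\Pi)\le C_{\mathcal Q}/N$, where $C_{\mathcal Q}$ depends only on the range of $\Pi$.*

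*(b) If $\Pi$ is precise, then $\operatorname{err}(\Pi)\le13/N$.*

*(c) Whether or not $\Pi$ is precise, $\operatorname{err}_f(\Pi)\le17/N$ for every $f:\mathcal Y\to[0,1]$.*

To see the idea, consider part (c) with $f$ the indicator of rain. The bookie pays the client a fee $F$ if she names a number $r_i$ for each of $N$ days. He has decided in advance which numbers he suspects of being too low as upper probabilities of rain. This splits the days into a suspect set $S$ and the rest. The client must pay
$$\prod_i(1+r_i)^{1/4}\cdot\frac12\Big(\prod_{i\in S}g_i+\prod_{i\notin S}g_i\Big),\qquad g_i=1+\frac{f(Y_i)-r_i}{2(1+r_i)}.$$

The geometric mean of the expectations of the two products does not depend on how the days are split. This makes it strictly best for her to name the announced upper probabilities, however irregular the bookie's suspicions are. If his suspicions are right, the true expectation of the first product grows exponentially in $N\operatorname{err}_f(\Pi)$. An averaging argument then shows that some fee gives him a profit as soon as this growth exceeds an absolute constant.

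The next theorem shows that the order $1/N$ is optimal in all three parts, and that the dependence on the range in part (a) cannot be removed.

**Theorem 5.2:** *For every $N$ the following hold, in each case for some singleton $\mathcal P$.*

*(a) With $|\mathcal Y|=2$, there is a precise $N$-safe rule that announces only the probabilities $0$, $1/2$, and $1$, and has $\operatorname{err}(\Pi)\ge1/(6N)$ and $\operatorname{err}_f(\Pi)=1/(8N)$ for some $f:\mathcal Y\to[0,1]$.*

*(b) With $|\mathcal Y|=3$, there is an $N$-safe rule with $\operatorname{err}(\Pi)\ge1/7$.*

Thus the largest calibration error of a precise $N$-safe rule lies between $1/(6N)$ and $13/N$.

Part (b) marks a difference between sets and single distributions. A minimax decision about $N$ trials is determined by a bounded number of extreme points of the announced sets. If the sets have very many extreme points, the miscalibration can be hidden in a feature that no such decision reveals.

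## 6 Discussion

GH treat minimax optimality and calibration as separate criteria for updating. Our results connect them. Calibration is exactly the condition under which a minimax client cannot be exploited in decisions that combine independent forecasts. A rule like the one in Example 3.1 may be optimal for every decision about one trial, yet be exploitable when a decision concerns several.

Three features of the model deserve comment.

First, the agent applies the same rule to each trial separately. We make no claim about rules that update on the whole sequence of observations at once.

Second, the client uses all products of the announced distributions. Less is needed for Theorems 4.1(a) and 5.1, and hence for the equivalence of safety and calibration. Their proofs require only that her joint set contain these products, and that the upper expectation of a product of nonnegative functions, one for each trial, be the product of their upper expectations.

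Third, Theorem 5.1 counts any positive expected profit as exploitation, and the profit may be very small compared with the stakes. It is Theorem 4.1(b) that gives a large and almost certain profit with bounded stakes.

Two questions remain open. We do not know whether single bets suffice against set-valued rules. We also do not know whether the constant in Theorem 5.1(a) can be made absolute when $|\mathcal Y|=2$.

## A Proofs

Given announcements $\mathbf Q=(Q_1,\dots,Q_N)$, call $q_1\otimes\cdots\otimes q_N$ an *allowed product* if $q_i\in Q_i$ for all $i$. We use one observation repeatedly. Under any mixture of allowed products, the expected loss of a minimax action is at most the worst-case expected loss of any other action.

We first set up two tools.

**Telling the sets apart.** Distinct closed convex sets have different upper expectations for some function. So we can fix $J\ge1$ and $f_1,\dots,f_J:\mathcal Y\to[0,1]$ such that the numbers $b_j(Q)=\overline Q(f_j)$ determine $Q\in\mathcal Q$. Choose $q_{j,Q}\in Q$ with $q_{j,Q}\cdot f_j=b_j(Q)$.

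Let $h(r)=\sqrt{1+r}$. Since $h$ is strictly concave, for all $Q,R\in\mathcal Q$,
$$h(b_j(R))+h'(b_j(R))\big(b_j(Q)-b_j(R)\big)\ \ge\ h(b_j(Q)).\tag{1}$$
If $R\ne Q$, the inequality is strict for some $j$.

Given $\mathbf Q$, put
$$\mu_j=\bigotimes_i q_{j,Q_i},\qquad \mu=\frac1J\sum_j\mu_j.$$
For a *report* $\mathbf R\in\mathcal Q^N$, let $m(\mathbf R)$ be the number of $i$ with $R_i\ne Q_i$.

**Testing calibration.** Fix $\Pr\in\mathcal P$, and let $\varepsilon=E_{\Pr}[\operatorname{dist}(p_{\Pi(X)},\Pi(X))]$. Suppose that $p_R$ is defined and lies outside $R$. Let $\rho_R$ be the point of $R$ nearest to $p_R$, and set
$$t_R(y)=\frac{p_R-\rho_R}{|p_R-\rho_R|}\cdot(\mathbf 1_y-\rho_R).$$
For all other $R\in\mathcal Q$, set $t_R=0$. Since $R$ is convex,
$$\overline R(t_R)=0,\qquad \max_y|t_R(y)|\le\sqrt2,\qquad p_R\cdot t_R=\operatorname{dist}(p_R,R),\tag{2}$$
the last whenever $p_R$ is defined.

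### Proof of Theorem 4.1

(a) Given the announcements, $(Y_1,\dots,Y_N)$ has distribution $p_{Q_1}\otimes\cdots\otimes p_{Q_N}$. By calibration this is an allowed product. The conditional expected loss of a minimax action is therefore at most the worst-case loss of declining, which is 0.

(b) Choose $\Pr$ with $\varepsilon>0$, and let $M=2(\lambda+1)/\varepsilon$. The actions other than declining are the reports $\mathbf R\in\mathcal Q^N$. Define
$$\Psi(\mathbf R)=\frac1{NJ}\sum_{i,j}h(b_j(R_i)),\qquad S_0=\frac1N\sum_i t_{R_i}(y_i),$$
$$S_j=\frac1N\sum_i h'(b_j(R_i))\big(f_j(y_i)-b_j(R_i)\big)\quad(1\le j\le J),$$
and let
$$L_N(\mathbf y,\mathbf R)=\Psi(\mathbf R)-2+\sum_{j=1}^J[S_j]_++M[S_0]_+.$$
Since $1\le\Psi\le\sqrt2$, the losses lie in $[-1,J+2M]$.

Consider the honest report $\mathbf R=\mathbf Q$. Under any allowed product, each of $S_0,\dots,S_J$ is an average of independent terms with nonpositive means and absolute values at most $\sqrt2$. Its positive part has expectation at most its standard deviation, which is at most $\sqrt{2/N}$. So the honest report has worst-case expected loss at most
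$$\Psi(\mathbf Q)-2+\eta_N,\qquad\text{where }\eta_N=(J+M)\sqrt{2/N}.$$

For an arbitrary report and $1\le j\le J$, we have $E_\mu\big[[S_j]_+\big]\ge\frac1JE_{\mu_j}[S_j]$. By (1), there is a $\gamma_0>0$, independent of $N$, such that
$$E_\mu[L_N(\cdot,\mathbf R)]\ \ge\ \Psi(\mathbf R)-2+\frac1J\sum_{j=1}^JE_{\mu_j}[S_j]\ \ge\ \Psi(\mathbf Q)-2+\gamma_0\frac{m(\mathbf R)}N.$$
Declining has loss $0\ge\Psi(\mathbf Q)-2+\frac12$. Hence, for every $\mathbf Q$, a minimax action declines with probability at most $2\eta_N$. Moreover, the expectation of $m(\mathbf R)/N$, counted as 0 when the client declines, is at most $\eta_N/\gamma_0$.

Under $\Pr$, the average $\frac1N\sum_it_{Q_i}(Y_i)$ tends to $\varepsilon$ in probability, by (2) and the law of large numbers. The value of $S_0$ at the chosen report differs from this average by at most $2\sqrt2\,m(\mathbf R)/N$. So, with probability tending to 1, the client makes a report and $S_0\ge\varepsilon/2$. Her loss is then at least $M\varepsilon/2-1=\lambda$.

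Since the loss is never below $-1$, its expectation is positive for large $N$. Thus $\Pi$ is not safe. ∎

### Proof of Corollary 4.2

By Theorem 4.1, the equilibrium strategies are the calibrated rules. The rest is GH's argument.

The event $\Pi_{\mathcal C}(X)=Q$ is a union of cells, and the conditional distribution of $Y$ on each cell of positive probability lies in $Q$. Since $Q$ is convex, $\Pi_{\mathcal C}$ is calibrated.

Conversely, let $\Pi$ be calibrated, and let $\mathcal C$ be the partition of $\mathcal X$ according to the value of $\Pi$. Then $\Pi_{\mathcal C}$ is narrower than $\Pi$. So a sharply calibrated rule equals some $\Pi_{\mathcal C}$, and any rule that is minimal among the finitely many $\Pi_{\mathcal C}$ is sharply calibrated. ∎

### Proof of Theorem 4.3

Fix $\Pr\in\mathcal P$, and suppose that every single bet has a response with expected loss at most 0 under $\Pr$. We show that $p_{\{r\}}=r$ for every distribution $r$ that is announced with positive probability. Write $q_i$ for the distribution announced in trial $i$, and $(q,Y)$ for a generic trial.

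Take functions $\ell_1,\ell_2:\mathcal Y\to(0,\infty)$, and put
$$\Lambda_k=\prod_i\ell_k(Y_i),\qquad A_k=\prod_i(q_i\cdot\ell_k).$$
For $c_1,c_2>0$, consider the bet with loss $c_1\Lambda_1+c_2\Lambda_2-1$. For almost all $(c_1,c_2)$ there are no ties, and the client accepts exactly when $c_1A_1+c_2A_2<1$. Dropping the positive term $c_2\Lambda_2$ gives
$$E\big[(c_1\Lambda_1-1)\,\mathbf 1\{c_1A_1+c_2A_2<1\}\big]\le0.$$

Let $s$ be a positive integer. Multiply by $c_2^{s-1}$, integrate over $c_1,c_2>0$, and substitute $z_k=c_kA_k$. We obtain
$$\kappa_1E[\Lambda_1A_1^{-2}A_2^{-s}]\le\kappa_0E[A_1^{-1}A_2^{-s}].$$
Here $\kappa_1$ and $\kappa_0$ are the integrals of $z_1z_2^{s-1}$ and $z_2^{s-1}$ over the triangle $z_1,z_2>0$, $z_1+z_2<1$. They are positive and do not depend on $N$.

By independence, both expectations are $N$th powers. Taking $N$th roots and letting $N\to\infty$ yields
$$E\big[(\ell_1(Y)-q\cdot\ell_1)\,(q\cdot\ell_1)^{-2}(q\cdot\ell_2)^{-s}\big]\le0.$$
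Put $\ell_1=1\pm\eta\mathbf 1_y$, divide by $\eta>0$, and let $\eta\to0$. The two signs together give
$$\sum_r\Pr(q=r)\,\big(p_{\{r\}}(y)-r(y)\big)\,(r\cdot\ell_2)^{-s}=0\qquad(s=1,2,\dots).$$
Choose $\ell_2$ so that the finitely many numbers $r\cdot\ell_2$ are distinct. These equations then contain a nonsingular Vandermonde system, so $p_{\{r\}}(y)=r(y)$ whenever $\Pr(q=r)>0$. ∎

### Proof of Theorem 5.1

We need a lemma that takes care of the choice of fee.

**Lemma A.1:** *Let $(w_i,e_i)$, $i\le N$, be independent copies of a pair $(w,e)$ of random variables with finite range. Suppose that $1\le w\le\sqrt2$, $e\ge0$, and $E[e\mid w]\ge1$. Put $W=\prod_iw_i$ and $Z=\prod_ie_i$. Suppose that $a,b>0$ and that, for all but finitely many $F>0$,*
$$a\,E\big[WZ\,\mathbf 1\{F\ge bW\}\big]\le F\Pr(F\ge W).\tag{3}$$
*Then*
$$\Big(1+\frac{E[e]-1}{\sqrt2}\Big)^N\le\frac{2b^2}a.$$

**Proof:** Multiply (3) by $F^{-3}$ and integrate over $F>0$. This gives
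$$\frac a{2b^2}E[Z/W]\le E[1/W].$$
By independence, $(E[e/w]/E[1/w])^N\le2b^2/a$. Finally,
$$\frac{E[e/w]}{E[1/w]}=1+\frac{E\big[(E[e\mid w]-1)/w\big]}{E[1/w]}\ge1+\frac{E[e]-1}{\sqrt2}.\qquad∎$$

**Part (a).** Fix $\Pr\in\mathcal P$. For $R\in\mathcal Q$ and $1\le j\le J$, define
$$w(R)=\prod_{j=1}^Jh(b_j(R))^{1/J},\qquad e_{j,R}(y)=1+\frac{f_j(y)-b_j(R)}{2(1+b_j(R))},\qquad e_{0,R}(y)=1+\frac{t_R(y)}2.$$
Then $1\le w(R)\le\sqrt2$. For $0\le j\le J$, the function $e_{j,R}$ is positive and satisfies $\overline R(e_{j,R})=1$. Also $1/4\le e_{0,R}\le2$.

Since $h'(r)=h(r)/(2(1+r))$, the left side of (1) equals $h(b_j(R))\,(q_{j,Q}\cdot e_{j,R})$. So there is a $\gamma>0$, depending only on $\mathcal Q$, such that
$$w(R)\prod_{j=1}^J(q_{j,Q}\cdot e_{j,R})^{1/J}\ge(1+\gamma)\,w(Q)\qquad\text{whenever }R\ne Q.\tag{4}$$
For $R=Q$, the left side equals $w(Q)$.

For $F>0$, consider the offer in which the report $\mathbf R$ has loss
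$$\sum_{j=0}^J\prod_{i=1}^Nw(R_i)\,e_{j,R_i}(y_i)\ -\ F.$$
Call the loss plus $F$ the *cost*, so that declining costs $F$. Put
$$W=\prod_iw(Q_i),\qquad Z=\prod_ie_{0,Q_i}(y_i).$$

The honest report has expected cost at most $(J+1)W$ under every allowed product. To bound the cost of an arbitrary report from below, keep only the $j$th term of the sum under $\mu_j$. By the inequality of arithmetic and geometric means and (4), the expected cost of $\mathbf R$ under $\mu$ is at least
$$\frac1J\sum_{j=1}^J\prod_iw(R_i)\,(q_{j,Q_i}\cdot e_{j,R_i})\ \ge\ (1+\gamma)^{m(\mathbf R)}\,W.$$

A minimax action has expected cost at most $\min\{F,(J+1)W\}$ under $\mu$. This has two consequences.

- If $F<W$, the client declines with probability 1.
- If $F\ge2(J+1)W$, then by Markov's inequality she chooses, with probability at least $1/2$, an action whose expected cost under $\mu$ is less than $2(J+1)W$. Such an action is a report with $m(\mathbf R)\le D$, where $D=\ln(2J+2)/\ln(1+\gamma)$.

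Every factor $w(R)e_{0,R}(y)$ lies in $[1/4,3]$. So a report with $m(\mathbf R)\le D$ costs at least $12^{-D}WZ$, whatever the outcomes. All costs are nonnegative. Thus, for all announcements and outcomes, the loss of any minimax action is at least
$$\tfrac12\,12^{-D}\,WZ\,\mathbf 1\{F\ge2(J+1)W\}-F\,\mathbf 1\{F\ge W\}.$$

Since $\Pi$ is $N$-safe, (3) holds with $a=12^{-D}/2$ and $b=2(J+1)$. By (2),
$$E[e_{0,Q}(Y)\mid\Pi(X)=Q]=1+\tfrac12\operatorname{dist}(p_Q,Q)\ge1.$$
Lemma A.1 now gives
$$\Big(1+\frac\varepsilon{2\sqrt2}\Big)^N\le K,\qquad\text{where }K=16(J+1)^2\,12^D.$$
We have $\varepsilon\le\sqrt2$, and $\ln(1+t)\ge0.8t$ for $0\le t\le1/2$. Hence $\varepsilon\le4\ln K/N$. The number $K$ depends only on $\mathcal Q$, so part (a) follows.

For parts (b) and (c) we use two products, and the client is exactly honest.

**Lemma A.2:** *Let $T$ be a finite set, and take maps $\tau:\mathcal Q\to T$ and $w:T\to[1,\sqrt2]$. For $r\in T$, let $e_r$ and $e'_r$ be nonnegative functions on $\mathcal Y$. Suppose that for each $Q\in\mathcal Q$:*

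*(i) $\overline Q(e_{\tau(Q)})\le1$ and $\overline Q(e'_{\tau(Q)})\le1$;*

*(ii) there is a $q_Q\in Q$ such that $w(r)^2\,(q_Q\cdot e_r)(q_Q\cdot e'_r)\ge w(\tau(Q))^2$ for all $r\in T$, with strict inequality if $r\ne\tau(Q)$.*

*Fix $\Pr\in\mathcal P$, and let $e=e_{\tau(\Pi(X))}(Y)$. If $\Pi$ is $N$-safe and $E[e\mid\tau(\Pi(X))]\ge1$, then $E[e]-1\le3\sqrt2/N$.*

**Proof:** Consider the offer in which the report $\mathbf r\in T^N$ has loss
$$\frac12\prod_iw(r_i)\Big(\prod_ie_{r_i}(y_i)+\prod_ie'_{r_i}(y_i)\Big)-F.$$
Let $W=\prod_iw(\tau(Q_i))$. By (i), the honest report $r_i=\tau(Q_i)$ has worst-case expected loss at most $W-F$. Under the allowed product $\bigotimes_iq_{Q_i}$, every report has expected loss at least $W-F$, and every other report has strictly more. This follows from the inequality of arithmetic and geometric means and (ii).

So the unique minimax action is the honest report if $F>W$, and declining if $F<W$. Dropping the nonnegative second product, we see that $N$-safety implies (3) with $a=1/2$ and $b=1$, for every $F$ that is not a possible value of $W$. By Lemma A.1,
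$$\frac{E[e]-1}{\sqrt2}\le4^{1/N}-1\le\frac3N.\qquad∎$$

**Part (b).** Fix $\Pr\in\mathcal P$. Let $T$ be the set of announced distributions, with $\tau(\{r\})=r$. Put $H(r)=2-|r|^2$, which lies in $[1,2]$, and let $w(r)=\sqrt{H(r)}$.

Let $v_r$ be the vector of length $1/3$ in the direction of $p_{\{r\}}-r$, or $0$ if this difference is zero or undefined. Set
$$e_r(y)=1+v_r\cdot(\mathbf 1_y-r),\qquad e'_r(y)=1-\Big(\frac{2r}{H(r)}+v_r\Big)\cdot(\mathbf 1_y-r).$$
We have $|\mathbf 1_y-r|\le\sqrt2$ and $r\cdot(\mathbf 1_y-r)\le r(y)-r(y)^2\le1/4$. So both functions are at least $1-1/2-\sqrt2/3>0$. Both have expectation 1 under $r$, which gives (i).

For (ii), let $q\in T$ and $d=q-r$. Then
$$\begin{aligned}
H(r)\,(q\cdot e_r)(q\cdot e'_r)&=H(r)-2r\cdot d-(v_r\cdot d)\big((2r+H(r)v_r)\cdot d\big)\\
&\ge H(r)-2r\cdot d-\tfrac89|d|^2\\
&=H(q)+\tfrac19|d|^2.
\end{aligned}$$

Finally, $E[e\mid\Pi(X)=\{r\}]=1+|p_{\{r\}}-r|/3$. Lemma A.2 gives $\varepsilon\le9\sqrt2/N<13/N$.

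**Part (c).** Fix $\Pr\in\mathcal P$. Let $\tau(Q)=\overline Q(f)$, let $T$ be the set of values of $\tau$, and let $w(r)=\sqrt{h(r)}$. Put
$$g_r(y)=1+\frac{f(y)-r}{2(1+r)},$$
which is positive. Let $(e_r,e'_r)=(g_r,1)$ if $E[f(Y)\mid B=r]$ is defined and exceeds $r$. Otherwise let $(e_r,e'_r)=(1,g_r)$.

Condition (i) is immediate. For (ii), let $q_Q$ maximize $q\cdot f$ over $Q$, and write $\beta=\tau(Q)$. Then
$$w(r)^2\,(q_Q\cdot e_r)(q_Q\cdot e'_r)=h(r)+h'(r)(\beta-r)\ge h(\beta)=w(\beta)^2,$$
with strict inequality if $r\ne\beta$.

Since $2(1+B)\le4$,
$$E[e\mid B]\ge1+\tfrac14\big[E[f(Y)\mid B]-B\big]_+.$$
Applying Lemma A.2 for each $\Pr$ gives $\operatorname{err}_f(\Pi)\le12\sqrt2/N<17/N$. ∎

### Proof of Theorem 5.2

**Part (a).** Let $\mathcal Y=\{0,1\}$ and $\mathcal X=\{0,1,*\}$. Put $c=1/(4N)$ and $a=(1-c)/2$. The observations $0$ and $1$ each have probability $a$, and in these cases $Y=X$. The observation $*$ has probability $c$, and in this case $Y=1$.

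The rule announces the point mass on $x$ for $x\in\{0,1\}$, and the uniform distribution for $x=*$. Then $\operatorname{err}(\Pi)=c/\sqrt2\ge1/(6N)$. If $f$ is the indicator of $Y=1$, then $\operatorname{err}_f(\Pi)=c/2=1/(8N)$.

Fix an offer and any response. Let $u_{\mathbf x}(\mathbf y)$ be the loss of the action chosen after the observations $\mathbf x$. Put $G(\mathbf y)=-\min_{a'}L(\mathbf y,a')$, so that $G\ge0$ and $u_{\mathbf x}\ge-G$. If $\mathbf x$ contains no $*$, then the outcome is $\mathbf x$ and $u_{\mathbf x}(\mathbf x)=-G(\mathbf x)$.

Now suppose that $\mathbf x$ contains a $*$. Write $\mathbf y\sim\mathbf x$ if $\mathbf y$ agrees with $\mathbf x$ wherever $x_i\ne*$. Since the client could decline, $\sum_{\mathbf y\sim\mathbf x}u_{\mathbf x}(\mathbf y)\le0$. So her loss at the actual outcome is at most $\sum_{\mathbf y\sim\mathbf x}G(\mathbf y)$.

For each $\mathbf y$, the sequences $\mathbf x$ that contain a $*$ and satisfy $\mathbf y\sim\mathbf x$ have total probability $(a+c)^N-a^N$. The expected loss is therefore at most
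$$\big((a+c)^N-2a^N\big)\sum_{\mathbf y}G(\mathbf y).$$
This is at most 0, because $c/a\le2/(3N)$ and $\exp(2/3)<2$.

**Part (b).** *The rule.* Let $\bar p$ be the uniform distribution on three outcomes, and let $\xi=(1/3,-1/3,0)$. On the circle of radius $1/6$ about $\bar p$ in $\Delta(\mathcal Y)$, choose three *base points* that form an equilateral triangle, and $n$ further distinct points $z_1,\dots,z_n$. We will take $n$ large in terms of $N$.

Let $X$ be a uniformly random subset of $\{1,\dots,n\}$, and write $\#x$ for the size of $x$. Put
$$s(x)=\begin{cases}(-1)^{\#x}&\text{if }\#x\ge n/2,\\0&\text{otherwise.}\end{cases}$$
Given $X=x$, let $Y$ have distribution $\bar p+s(x)\xi$. Let $\Pi(x)$ be the convex hull of the base points and the points $z_k$ with $k\in x$.

All these points are extreme, so different observations give different sets. Hence
$$\operatorname{err}(\Pi)\ge\frac12\Big(\frac{\sqrt2}3-\frac16\Big)>\frac17.$$

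*The response.* Fix an offer on $N$ trials. Let $U\subseteq\mathbb R^{\mathcal Y^N}$ be the polytope of loss vectors of randomized actions; it contains 0. Given $\mathbf x=(x_1,\dots,x_N)$, call $(t,u)\in\mathbb R\times U$ *feasible* if $\nu\cdot u\le t$ for every product $\nu$ of vertices of $\Pi(x_1),\dots,\Pi(x_N)$.

Let $\operatorname{opt}(\mathbf x)=(t,u)$ be the lexicographically least feasible point. Then $t\le0$. Expected loss is linear in each factor of a product, so $u$ is the loss vector of a minimax action. We use this action as the response.

*The response reveals little.* Fix a value $(t,u)$ of $\operatorname{opt}$, an index $i$, and all observations other than $x_i$. Let $\mathcal F$ be the family of those $x_i$ for which $\operatorname{opt}(\mathbf x)=(t,u)$, and suppose that $\mathcal F$ is nonempty. With $k_0=3^N+2$, we claim that
$$\Big|\frac1{\#\mathcal F}\sum_{x\in\mathcal F}s(x)\Big|\le2^{k_0}\sqrt{2/n}.\tag{5}$$

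Each feasibility constraint involves just one vertex of $\Pi(x_i)$. So there is a set $S$ such that $(t,u)$ is feasible exactly when $x_i\subseteq S$. Enlarging $x_i$ only adds constraints, so $\mathcal F$ is closed upward within the subsets of $S$.

Next we use a standard argument based on Helly's theorem (see Amenta 1994). Take $x_i\in\mathcal F$. The points of $\mathbb R\times U$ that are lexicographically smaller than $(t,u)$ form a convex set in dimension $3^N+1$, and none of them satisfies all the constraints. By Helly's theorem, at most $k_0$ of the constraints already exclude them all. Keeping only the elements of $x_i$ used by these constraints gives a member of $\mathcal F$ of size at most $k_0$. Writing $\sigma=\#S$, we conclude that $\#\mathcal F\ge2^{\sigma-k_0}$.

If $\sigma<n/2$, then $s$ vanishes on $\mathcal F$ and (5) holds. Suppose that $\sigma\ge n/2$. The subsets of $S$ can be partitioned into $\binom\sigma{\lfloor\sigma/2\rfloor}\le2^\sigma/\sqrt\sigma$ chains, each of which grows by one element at a time (de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk 1951). In each chain, the members of $\mathcal F$ of size at least $n/2$ form a final segment, along which $s$ alternates in sign. Each chain thus contributes at most 1 in absolute value to the sum. This proves (5).

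*Safety.* Condition on $\operatorname{opt}(X_1,\dots,X_N)=(t,u)$. For nonempty $I\subseteq\{1,\dots,N\}$, let $\beta_I$ be the conditional expectation of $\prod_{i\in I}s(X_i)$. Choose $i\in I$ and condition further on all observations other than $X_i$. Then (5) shows that $|\beta_I|\le2^{k_0}\sqrt{2/n}$.

The conditional distribution of $(Y_1,\dots,Y_N)$ is
$$\bar p^{\otimes N}+\sum_{I\ne\emptyset}\beta_I\,\xi_I,$$
where $\xi_I$ is the tensor product with factor $\xi$ at the positions in $I$ and $\bar p$ elsewhere. As $n\to\infty$ this tends to $\bar p^{\otimes N}$, uniformly over all offers and all values $(t,u)$.

The $3^N$ products of base points form a basis of $\mathbb R^{\mathcal Y^N}$, and $\bar p^{\otimes N}$ is their average. So every distribution close enough to $\bar p^{\otimes N}$ is a convex combination of them. Each such product $\nu$ satisfies $\nu\cdot u\le t\le0$. Hence, for $n$ large enough in terms of $N$ alone, the conditional expected loss is at most 0 for every offer and every value of $\operatorname{opt}$. Thus $\Pi$ is $N$-safe. ∎
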